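# The Exact Cost of Independent Downlink Packet Losses in Distributed LQ Control With an Imposed Constraint on the Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Zhang and Ju solved the linear quadratic (LQ) problem for $v$ identical discrete-time subsystems whose weighted average must obey a prescribed feedback law. Their controller needs the average state to reach every subsystem. This paper determines how much of their result survives when a fully informed coordinator reaches the subsystems over links with independent packet losses. Initial states and disturbances are independent and have zero mean. Firstly, we find the exact optimal cost for every tolerance on the mean-square violation of the constraint, over all nonlinear and randomized controllers with packets of unlimited size. If the constraint is exact and every link is lossy, communication is worthless and the coordination term of the cost is multiplied by $v$. Secondly, we treat the undisturbed infinite horizon problem under the usual stability and observability assumptions, with all links lossy. Unless the prescribed gain is the LQ gain, a tolerance $\varepsilon\to0$ saves $\varepsilon^{\alpha+o(1)}$, with an explicit $\alpha\le 1/2$. For equal weights, equal loss probabilities and $v\to\infty$, a tolerance $v^{-\nu}$ with non-integer $\nu>0$ costs as much per subsystem as waiting $\lfloor\nu\rfloor$ steps for the average.

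## I. Introduction

In many large scale systems, the subsystems are coupled only by a requirement on their total behavior. The turbines of a wind farm, for instance, may share their loads freely provided that the total output follows a given law. Madjidian and Mirkin [2] showed that, for identical subsystems, the optimal controller is a local feedback plus a feedback from one weighted average. Qi, Zhang and Ju [1] solved the discrete-time problem and gave necessary and sufficient stabilization conditions. They named stochastic systems and delay constraints as the next cases to be treated.

Several extensions and related models have been studied. Madjidian, Mirkin and Rantzer [3] proved that the structure survives delays, sampling and bandwidth limits that are common to all links. In their setting the constraint still holds exactly and communication still helps. LQ control with packet loss is well understood for a single controller [4], including schemes that send a buffer of future inputs [5]. It is also understood for local and remote controllers with lossy uplinks and perfect downlinks [6], [7], where the information of the remote controller is common to all. With lossy downlinks no transmitted information is common. For static problems, [8] maintains a sum constraint by treating a drop as the removal of a link, and [9] bounds the drift of the average in particular consensus algorithms.

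The obstruction that we quantify is the coordinated attack phenomenon [10], [11]: lossy messages cannot guarantee a joint action. Trade-offs are known for adversarial losses [12]. For independent losses, Fraigniaud, Patt-Shamir and Rajsbaum [13] found the optimal expected discrepancy in approximate agreement between two processes; see also [14]. We borrow from this literature the device of deleting the last messages of a run, and from [5] the idea of storing planned inputs. Our model has a coordinator and does not settle the agreement problems left open in [14].

To our knowledge, the optimal cost of the problem of [1] over independently failing links has not been determined. This paper goes beyond the works above in the following respects.

1) We prove a lower bound for all controllers, any number of subsystems, any nonzero weights and any loss probabilities. A linear controller that broadcasts only sums attains it.
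2) For the exact constraint, we obtain the optimal cost for every set of reliable links. It is discontinuous at zero loss.
3) For the undisturbed infinite horizon problem, we find the sharp rate at which a tolerance restores the value of communication. For equal weights and loss probabilities, we also find the limiting trade-off as $v\to\infty$ in closed form.

Section II treats the finite horizon and Section III the infinite horizon. Section IV revisits the example of [1], and Section V concludes.

**Notations:** A prime denotes transposition, $|\cdot|$ the Euclidean norm, $Tr$ the trace and $E$ the expectation. We write $a_+=\max\{a,0\}$, $w_t=(w_t^1,\dots,w_t^v)$ and $w_{0:t}=(w_0,\dots,w_t)$. A bar over a signal denotes its weighted average, as in $\bar x_k=\sum_i\mu_ix_k^i$.

## II. Optimal Cost of the Finite Horizon Case

### A. Problem Formulation

The subsystems are
$$x_{k+1}^i=Ax_k^i+Bu_k^i+w_{k+1}^i,\qquad x_0^i=w_0^i,\qquad i=1,\dots,v, \tag{1}$$
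with $x_k^i\in\mathbb R^n$ and $u_k^i\in\mathbb R^m$. The model of [1] has $w_t=0$ for $t\ge1$. The imposed constraint and the cost are
$$\bar u_k=\bar F_k\bar x_k,\qquad k=0,\dots,N, \tag{2}$$
$$J_N=E\sum_{i=1}^v\sum_{k=0}^N\big[(x_k^i)'Qx_k^i+(u_k^i)'Ru_k^i\big]. \tag{3}$$

At time $t$, subsystem $i$ measures $x_t^i$. A coordinator then sends it a packet, which arrives if $\gamma_t^i=1$ and is lost if $\gamma_t^i=0$. The input $u_t^i$ is applied afterwards. All parties share a random seed $\omega$.

**Assumption 1.** $Q\ge0$, $R>0$, $v\ge2$, every $\mu_i\neq0$, and $\sum_i\mu_i^2=1$.

The last condition is a normalization and does not change (2).

**Assumption 2.** The variables $\omega$, $w_t^i$, $\gamma_t^i$ are mutually independent. Each $w_t^i$ has mean zero and covariance $\Sigma_t$, and $\Pr(\gamma_t^i=0)=p_i\in[0,1)$. We put $q_i=1-p_i$.

Let $P_{N+1}=0$ and
$$\begin{aligned}\Upsilon_k&=R+B'P_{k+1}B, & K_k&=-\Upsilon_k^{-1}B'P_{k+1}A,\\ P_k&=Q+A'P_{k+1}A-K_k'\Upsilon_kK_k, & \bar K_k&=\bar F_k-K_k.\end{aligned} \tag{4}$$
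The optimal controller of [1] is
$$u_k^i=K_kx_k^i+\mu_i\bar K_k\bar x_k. \tag{5}$$
As noted in [1], the *decentralized controller* $u_k^i=\bar F_kx_k^i$ also satisfies (2).

To make the lower bound as strong as possible, we let the coordinator know $w_{0:t}$ and $\gamma_{0:t-1}$ at time $t$, and we let a packet carry all of this.

**Definition 1.** Let $\tau=\tau_k^i$ be the last $t\le k$ with $\gamma_t^i=1$, and let $\tau=-1$ if there is none. A controller is *admissible* if each $u_k^i$ is a square integrable measurable function of
$$\mathcal I_k^i=\big(\omega,\ w_{0:k}^i,\ \tau,\ w_{0:\tau},\ \gamma_{0:\tau-1}\big). \tag{6}$$

To measure violations of (2), introduce the states of the decentralized closed loop,
$$\hat x_{k+1}^i=(A+B\bar F_k)\hat x_k^i+w_{k+1}^i,\qquad \hat x_0^i=w_0^i. \tag{7}$$
Under (2), the average state and input would be $x_k^\circ=\sum_i\mu_i\hat x_k^i$ and $u_k^\circ=\bar F_kx_k^\circ$. The *violation* is the LQ distance from this trajectory:
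$$D_N=E\sum_{k=0}^N\big[(\bar x_k-x_k^\circ)'Q(\bar x_k-x_k^\circ)+(\bar u_k-u_k^\circ)'R(\bar u_k-u_k^\circ)\big]. \tag{8}$$
Since $R>0$, we have $D_N=0$ if and only if (2) holds almost surely.

**Problem 1.** For $\varepsilon\ge0$, find the infimum $J_N^*(\varepsilon)$ of $J_N$ over admissible controllers with $D_N\le\varepsilon$.

### B. Solution to Problem 1

We first separate the time instants. Define
$$e_k^i=\Upsilon_k^{1/2}(u_k^i-K_kx_k^i),\qquad z_k^i=\Upsilon_k^{1/2}\bar K_k\hat x_k^i=\sum_{t=0}^kz_{k,t}^i, \tag{9}$$
where $z_{k,t}^i=\Upsilon_k^{1/2}\bar K_k(A+B\bar F_{k-1})\cdots(A+B\bar F_t)w_t^i$, and an empty product is the identity. The number $\sigma_{k,t}^2=E|z_{k,t}^i|^2$ does not depend on $i$. Put
$$c_k=\sum_iE|e_k^i|^2,\qquad d_k=E|\bar e_k-\bar z_k|^2. \tag{10}$$

**Lemma 1.** A controller is admissible if and only if each $e_k^i$ is a square integrable function of $\mathcal I_k^i$. With $J_N^0=v\sum_{t=0}^NTr(P_t\Sigma_t)$,
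$$J_N=J_N^0+\sum_{k=0}^Nc_k,\qquad D_N=\sum_{k=0}^Nd_k. \tag{11}$$

*Proof.* The data $\mathcal I_k^i$ determine $\mathcal I_{k-1}^i$ and $w_k^i$. By induction they determine $x_k^i$ in either parametrization, which gives the first claim. By (4),
$$x'Qx+u'Ru+(Ax+Bu)'P_{k+1}(Ax+Bu)=x'P_kx+|\Upsilon_k^{1/2}(u-K_kx)|^2 .$$
Summing along (1), with $w_{k+1}^i$ independent of $(x_k^i,u_k^i)$, gives the formula for $J_N$. The pair $(\bar x-x^\circ,\bar u-u^\circ)$ obeys (1) with zero initial state and no disturbance, and
$$\Upsilon_k^{1/2}\big[\bar u_k-u_k^\circ-K_k(\bar x_k-x_k^\circ)\big]=\bar e_k-\bar z_k.$$
The same summation gives the formula for $D_N$. ∎

The decentralized controller corresponds to $e_k^i=z_k^i$. It has $c_k=v\sum_t\sigma_{k,t}^2$ and $d_k=0$.

The links will enter only through the following recursion, which does not involve the plant. For $\lambda>0$, let $h_0=1/\lambda$, $b_0^i=\mu_i^2$ and
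$$a_r^i=\frac{h_r}{h_r+p_ib_r^i},\qquad b_{r+1}^i=(1-q_ia_r^i)\,b_r^i,\qquad h_{r+1}=h_r+\sum_iq_ia_r^ib_r^i. \tag{12}$$
The index $r$ counts the remaining transmissions. Define
$$f_r(\lambda)=\sum_{i=1}^v\frac{\mu_i^2}{h_r+b_r^i}. \tag{13}$$
Clearly $h_r$ is nondecreasing in $r$, $0\le b_r^i\le\mu_i^2$, and $h_r+\sum_ib_r^i=1+h_0$. Hence
$$h_r+b_r^i-\mu_i^2=h_0+\sum_{j\ne i}(\mu_j^2-b_r^j)>0, \tag{14}$$
and so $f_r\le v$. If every $p_i>0$, then $q_ia_r^ib_r^i\le h_rq_i/p_i$, and therefore
$$h_r\le\frac{1}{\lambda\theta^r},\qquad\text{where}\quad\theta=\Big(1+\sum_i\frac{q_i}{p_i}\Big)^{-1}\in(0,1). \tag{15}$$

For $y=(y^1,\dots,y^v)$ with $y^i\in\mathbb R^m$, and $z\in\mathbb R^m$, consider the quadratic form
$$V_r(y,z)=\sum_ib_r^i|y^i|^2+\frac1{h_r}\Big|z-\sum_ib_r^iy^i\Big|^2. \tag{16}$$
The next lemma describes the effect on $V_r$ of one transmission and of one local observation.

**Lemma 2.** 1) Let $y,z,\Delta$ be deterministic, and write $\gamma\Delta=(\gamma_t^i\Delta^i)_{i=1}^v$. Then
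$$EV_r(y+\gamma\Delta,z)\ge V_{r+1}(y,z). \tag{17}$$
Equality holds for $\Delta^i=a_r^i(\pi-y^i)$, where $\pi=(z-\sum_ib_{r+1}^iy^i)/h_{r+1}$.

2) Let $(y^i,\xi^i)$, $i=1,\dots,v$, be independent square integrable pairs with mean zero and $E|\xi^i|^2=\sigma^2$. Then $EV_r(y,\bar\xi)\ge\sigma^2f_r$. Equality holds for $y^i=\mu_i\xi^i/(h_r+b_r^i)$.

*Proof.* We omit the index $r$ and write a subscript $+$ for $r+1$.

1) Let $g=z-\sum_ib^i(y^i+q_i\Delta^i)$. The $\gamma_t^i$ are independent with variances $p_iq_i$, and $q_ib^i+p_iq_i(b^i)^2/h=q_ib^i/a^i$. The left side of (17) therefore equals
$$\sum_ib^i\big[|y^i|^2+2q_i(y^i)'\Delta^i\big]+\sum_i\frac{q_ib^i}{a^i}|\Delta^i|^2+\frac{|g|^2}{h}.$$
Since $|g|^2/h\ge2\pi'g-h|\pi|^2$, this is at least
$$2\pi'z-h|\pi|^2+\sum_ib^i\big[|y^i|^2-2\pi'y^i\big]+\sum_iq_ib^i\Big[\frac{|\Delta^i|^2}{a^i}-2(\pi-y^i)'\Delta^i\Big].$$
The last bracket is at least $-a^i|\pi-y^i|^2$. By (12), we obtain the lower bound
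$$2\pi'z-h_+|\pi|^2+\sum_ib_+^i\big[|y^i|^2-2\pi'y^i\big]=\sum_ib_+^i|y^i|^2+h_+|\pi|^2=V_+(y,z).$$
For $\Delta^i=a^i(\pi-y^i)$ the second estimate is an equality. So is the first, because then $g=z-\sum_ib_+^iy^i-(h_+-h)\pi=h\pi$.

2) Cross terms between different $i$ have mean zero, so
$$EV(y,\bar\xi)=\sum_iE\Big[b^i|y^i|^2+\frac{|\mu_i\xi^i-b^iy^i|^2}{h}\Big].$$
The $i$-th bracket equals
$$\frac{\mu_i^2|\xi^i|^2}{h+b^i}+\frac{b^i(h+b^i)}{h}\Big|y^i-\frac{\mu_i\xi^i}{h+b^i}\Big|^2,$$
which proves both claims. ∎

We now show that every admissible controller, however nonlinear, is a succession of these two operations.

**Lemma 3.** For every admissible controller, every $k$ and every $\lambda>0$,
$$c_k+\lambda d_k\ \ge\ \sum_{t=0}^k\sigma_{k,t}^2\,f_{k-t+1}(\lambda). \tag{18}$$

*Proof.* Fix $k$ and write $e_k^i/\mu_i$ as a function of $\mathcal I_k^i$. Set this function to zero on those values of $(\tau,\gamma_{0:\tau-1})$ that have probability zero. The losses take finitely many values and are independent of $(\omega,w)$. Hence the function is square integrable in $(\omega,w)$ for every fixed loss pattern, and all variables below are square integrable.

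For $t=-1,\dots,k$, let $Y_t^i$ be the value of this function when $\gamma_{t+1}^i,\dots,\gamma_k^i$ are replaced by $0$. Thus $Y_k^i=e_k^i/\mu_i$, and $Y_{-1}^i$ depends only on $(\omega,w_{0:k}^i)$. For $t\ge0$, (6) shows that $Y_t^i$ depends only on
$$\omega,\quad w_{0:k}^i,\quad w_{0:t},\quad\gamma_{0:t-1},\quad\gamma_t^i .$$
It equals $Y_{t-1}^i$ when $\gamma_t^i=0$. Hence $Y_t^i=Y_{t-1}^i+\gamma_t^iZ_t^i$, where $Z_t^i$ depends only on the first four items of this list.

Let $\mathcal F_t$ be the $\sigma$-field generated by $(\omega,w_{0:t},\gamma_{0:t})$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $w_t$. Integrate out the future disturbances by setting
$$y_t^i=E[Y_t^i|\mathcal F_t],\qquad\tilde y_t^i=E[Y_{t-1}^i|\mathcal G_t],\qquad\Delta_t^i=E[Z_t^i|\mathcal G_t].$$
With $\delta_t^i=\tilde y_t^i-y_{t-1}^i$, we have
$$\tilde y_t^i=y_{t-1}^i+\delta_t^i,\qquad y_t^i=\tilde y_t^i+\gamma_t^i\Delta_t^i. \tag{19}$$
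These increments have two properties.

* $\tilde y_t$ and $\Delta_t$ are $\mathcal G_t$-measurable, and $\gamma_t$ is independent of $\mathcal G_t$.
* Given $\mathcal F_{t-1}$, the variable $Y_{t-1}^i$ depends only on $w_{t:k}^i$. Hence $\delta_t^i$ is a function of $w_t^i$ alone and has mean zero. The pairs $(\delta_t^i,z_{k,t}^i)$, $i=1,\dots,v$, are thus conditionally independent with mean zero.

Let $\zeta_t=\sum_{l\le t}\bar z_{k,l}$, so that $\zeta_{-1}=0$ and $\zeta_k=\bar z_k$. For $0\le t\le k$ and $r=k-t$,
$$\begin{aligned}EV_r(y_t,\zeta_t)&\ge EV_{r+1}(\tilde y_t,\zeta_t)\\&=EV_{r+1}(y_{t-1},\zeta_{t-1})+EV_{r+1}(\delta_t,\bar z_{k,t})\\&\ge EV_{r+1}(y_{t-1},\zeta_{t-1})+\sigma_{k,t}^2f_{r+1}.\end{aligned} \tag{20}$$
The first line is part 1) of Lemma 2, conditionally on $\mathcal G_t$. The second holds because $V_{r+1}$ is a quadratic form and $(\delta_t,\bar z_{k,t})$ has mean zero given $\mathcal F_{t-1}$. The third is part 2) of Lemma 2, conditionally on $\mathcal F_{t-1}$.

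Finally, $y_k^i=e_k^i/\mu_i$ gives $EV_0(y_k,\zeta_k)=c_k+\lambda d_k$. Iterating (20) from $t=k$ down to $t=0$ and using $V_{k+1}\ge0$ proves (18). ∎

The bound is attained, which leads to the solution of Problem 1.

**Theorem 1.** Under Assumptions 1 and 2, for every $\lambda>0$ the minimum of $J_N+\lambda D_N$ over admissible controllers is
$$L_N(\lambda)=J_N^0+\sum_{k=0}^N\sum_{t=0}^k\sigma_{k,t}^2\,f_{k-t+1}(\lambda). \tag{21}$$
It is attained by the following linear controller. Subsystem $i$ keeps a plan $y_{k,t}^i$ for each time $k\ge t$, starting from $y_{k,-1}^i=0$. At time $t$, with $r=k-t$,
$$\begin{aligned}\tilde y_{k,t}^i&=y_{k,t-1}^i+\frac{\mu_iz_{k,t}^i}{h_{r+1}+b_{r+1}^i},\\ \pi_{k,t}&=\frac1{h_{r+1}}\sum_{j=1}^v\Big(\mu_j\sum_{l\le t}z_{k,l}^j-b_{r+1}^j\tilde y_{k,t}^j\Big),\\ y_{k,t}^i&=\tilde y_{k,t}^i+\gamma_t^ia_r^i\,(\pi_{k,t}-\tilde y_{k,t}^i),\\ u_t^i&=K_tx_t^i+\mu_i\Upsilon_t^{-1/2}y_{t,t}^i .\end{aligned} \tag{22}$$
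Moreover, for every $\varepsilon>0$,
$$J_N^*(\varepsilon)=\sup_{\lambda>0}\big[L_N(\lambda)-\lambda\varepsilon\big]. \tag{23}$$

*Proof.* Lemmas 1 and 3 give $J_N+\lambda D_N\ge L_N(\lambda)$.

The controller (22) is admissible, since $\pi_{k,t}$ is $\mathcal G_t$-measurable and subsystem $i$ uses it only when $\gamma_t^i=1$. For each $k$, its plans start from zero and have the form (19), with the increments that give equality in Lemma 2. Thus (20) and (18) are equalities for these plans, and (21) follows.

The inequality $\ge$ in (23) is now immediate. By Lemma 1, $J_N$ and $D_N$ are convex functions of $e$ on a linear space. Hence $J_N^*$ is convex and nonincreasing. It is finite because the decentralized controller is feasible. At $\varepsilon>0$ it therefore has a subgradient $-\lambda_0\le0$. For $\lambda>\lambda_0$ and any admissible controller,
$$J_N+\lambda D_N\ge J_N^*(D_N)+\lambda_0D_N\ge J_N^*(\varepsilon)+\lambda_0\varepsilon .$$
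So $L_N(\lambda)-\lambda\varepsilon\ge J_N^*(\varepsilon)-(\lambda-\lambda_0)\varepsilon$. Letting $\lambda\downarrow\lambda_0$ completes the proof. ∎

We next impose (2) exactly, as in [1].

**Corollary 1.** Under Assumptions 1 and 2, the limits $f_r(\infty)=\lim_{\lambda\to\infty}f_r(\lambda)$ exist for $r\ge1$, and
$$J_N^*(0)=J_N^0+\sum_{k=0}^N\sum_{t=0}^k\sigma_{k,t}^2\,f_{k-t+1}(\infty). \tag{24}$$
Let $\mathcal S=\{i:p_i=0\}$ be the set of reliable links.

1) If $\mathcal S$ is empty, then $f_r(\infty)=v$, and the decentralized controller is optimal.

2) Otherwise, $f_r(\infty)$ is given by (12) and (13), started at $r=1$ from
$$h_1=\sum_{i\in\mathcal S}\mu_i^2,\qquad b_1^i=0\ \ (i\in\mathcal S),\qquad b_1^i=\mu_i^2\ \ (i\notin\mathcal S). \tag{25}$$

*Proof.* A controller with $D_N=0$ has $J_N\ge L_N(\lambda)$ for all $\lambda$. It suffices to identify the limits and attain them.

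In case 1), (15) gives $h_r\to0$, and hence $f_r\to v$. The decentralized controller attains this value.

In case 2), $a_0^i=1$ for $i\in\mathcal S$ and $a_0^i\to0$ otherwise. So $(h_1,b_1)$ tends to (25). The limit of $h_1$ is positive, and therefore all coefficients in (22) converge. For each $k$, the quantities $c_k$ and $d_k$ are continuous in these coefficients. Equality in (18), with a bounded right side, shows that the limiting controller has $d_k=0$ and $c_k\le\sum_t\sigma_{k,t}^2f_{k-t+1}(\infty)$. ∎

**Remark 1.** If all links are reliable, then $f_r(\infty)=1$, and we recover (5) and the expected cost of [1]. If all links have positive loss probability, however small, the coordination term $J_N^*(0)-J_N^0$ is exactly $v$ times as large.

**Remark 2.** The controller (22) needs no individual acknowledgments. The coordinator adds up locally computed vectors and sends the same sums $\pi_{t,t},\dots,\pi_{N,t}$ to everyone. This does require a reliable uplink, and the packet length grows with the horizon.

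**Remark 3.** The lower bound (18), and with it part 1) of Corollary 1, holds in two further settings. We do not claim that (18) is tight there.

1) Consider a network in which subsystems exchange one message per step over independently failing directed links. Let $p_i$ be the probability that all links into $i$ fail in a step. Include in $\omega$, for each $i$ and $t$, an independent sample of the incoming link pattern conditioned on being nonempty. Every protocol on the network is then an admissible controller.

2) Suppose the losses are bursty but independent of $(\omega,w)$. Assume that, given $\gamma_{0:t-1}$, the $\gamma_t^i$ are independent with loss probabilities $\tilde p_i\in[p_i,1)$. With $\chi^i=(1-\tilde p_i)\Delta^i$, the left side of (17) becomes
$$V_r(y+\chi,z)+\sum_i\frac{\tilde p_i}{1-\tilde p_i}\,b_r^i\Big(1+\frac{b_r^i}{h_r}\Big)|\chi^i|^2 .$$
For fixed $\chi$ this is nondecreasing in each $\tilde p_i$. So (17) and the proof of Lemma 3 remain valid.

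## III. Optimal Cost of the Infinite Horizon Case

### A. Problem Formulation

We now take the undisturbed, time-invariant setting of [1].

**Assumption 3.** $\bar F_k=\bar F$, the matrix $\Phi=A+B\bar F$ is stable, $(A,Q^{1/2})$ is observable, $\Sigma_0=\Sigma>0$, and $w_t=0$ for $t\ge1$.

Stability of $\Phi$ is the stabilization condition of [1]. Under Assumptions 1 and 3, the stationary form of (4) has a unique solution $P>0$, and $A+BK$ is stable [15]. We use the stationary $\Upsilon,K,\bar K$ in (9), (10) and (22). Let $J$ and $D$ denote (3) and (8) with $N=\infty$.

**Problem 2.** Find the infimum $J^*(\varepsilon)$ of $J$ over admissible controllers with $D\le\varepsilon$, and determine its behavior for small $\varepsilon$ and for large $v$.

The coordination matrix of [1] is the solution of $\bar P=\Phi'\bar P\Phi+\bar K'\Upsilon\bar K$. Writing $\sigma_k=\sigma_{k,0}\ge0$, we have
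$$T_k:=\sum_{l\ge k}\sigma_l^2=Tr\big((\Phi^k)'\bar P\Phi^k\Sigma\big). \tag{26}$$
The lossless optimum of [1] has expected cost $v\,Tr(P\Sigma)+T_0$. The decentralized controller has cost $\tilde J=v\,Tr(P\Sigma)+vT_0$.

If $\bar F\ne K$, then $T_0>0$. In this case let $\rho<1$ be the spectral radius of the map induced by $\Phi$ on $\mathbb R^n/\ker\bar P$. It is the largest modulus of a mode of $\Phi$ that is observable through $\bar K$. Since $\bar P$ defines a norm on this quotient and $\Sigma>0$, Gelfand's formula gives $T_k^{1/k}\to\rho^2$.

Two lemmas are needed.

**Lemma 4.** Under Assumptions 1–3, $J=v\,Tr(P\Sigma)+\sum_{k\ge0}c_k$ and $D=\sum_{k\ge0}d_k$, with infinite values allowed. If $J<\infty$, then $E|x_k^i|^2\to0$ for all $i$.

*Proof.* The summation in Lemma 1 gives the first identity for partial sums, with the extra term $\sum_iE[(x_{N+1}^i)'Px_{N+1}^i]$ on the left. It suffices to show that $E|x_k^i|^2\to0$ whenever either side is finite.

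If $J<\infty$, then $u_k^i$ and $Q^{1/2}x_k^i$ tend to zero in mean square. By observability, $x_k^i$ is a fixed linear function of $n$ consecutive values of these signals, so it also tends to zero. If $\sum_kc_k<\infty$, the conclusion follows from $x_{k+1}^i=(A+BK)x_k^i+B\Upsilon^{-1/2}e_k^i$ and the stability of $A+BK$. The argument for $D$ is the same. ∎

**Lemma 5.** Suppose every $p_i>0$. There are constants $C_1,C_2>0$, depending only on the $\mu_i$ and $p_i$, such that for all $\lambda\ge1$ and $r\ge0$,
$$\frac{C_1}{1+\lambda\theta^r}\le v-f_r(\lambda)\le\frac{C_2}{1+\lambda\theta^r}. \tag{27}$$

*Proof.* Let $\mu_*=\min_i|\mu_i|$. We have
$$v-f_r=\sum_i\frac{h_r+b_r^i-\mu_i^2}{h_r+b_r^i}.$$
By (14), the numerators are positive with sum $(v-1)h_r+h_0$, and the denominators lie in $[\mu_*^2,2]$. Hence $h_r/2\le v-f_r\le vh_r/\mu_*^2$, and it remains to estimate $h_r$.

By (15), $h_r\le\min\{2,1/(\lambda\theta^r)\}\le3/(1+\lambda\theta^r)$.

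The lower bound is clear if $h_r>\mu_*^2/2$. Otherwise, (14) gives $b_l^i\ge\mu_*^2/2$ for all $l\le r$. With $M=2/(\mu_*^2\min_ip_i)$,
$$q_ia_l^ib_l^i=\frac{q_i}{p_i}\cdot\frac{h_l}{1+h_l/(p_ib_l^i)}\ge\frac{q_i}{p_i}\cdot\frac{h_l}{1+Mh_l}.$$
Thus $h_{l+1}\ge h_l/(\theta(1+Mh_l))$, that is, $1/h_{l+1}\le\theta/h_l+\theta M$. Iteration yields $1/h_r\le\lambda\theta^r+M/(1-\theta)$. ∎

### B. Solution to Problem 2

**Theorem 2.** Let Assumptions 1–3 hold.

1) For each $\lambda>0$, the controller (22) minimizes $J+\lambda D$ and gives $E|x_k^i|^2\to0$. The minimum is
$$L(\lambda)=v\,Tr(P\Sigma)+\sum_{k\ge0}\sigma_k^2f_{k+1}(\lambda), \tag{28}$$
and $J^*(\varepsilon)=\sup_{\lambda>0}[L(\lambda)-\lambda\varepsilon]$ for all $\varepsilon\ge0$.

2) If every $p_i>0$ and $\bar F\ne K$, then $J^*(0)=\tilde J$ and
$$\lim_{\varepsilon\downarrow0}\frac{\ln\big(\tilde J-J^*(\varepsilon)\big)}{\ln\varepsilon}=\alpha,\qquad \alpha=\begin{cases}\dfrac12,&\rho^2\le\theta,\\[2mm]\dfrac{\ln\rho^2}{\ln(\theta\rho^2)},&\rho^2>\theta.\end{cases} \tag{29}$$

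*Proof.* 1) Lemma 3 and its attainment concern one time $k$ only, so they apply unchanged. Summing with Lemma 4 gives (28), which is finite because $f_r\le v$. Lemma 4 then gives the convergence of the states. The formula for $J^*(\varepsilon)$ follows as in Theorem 1 when $\varepsilon>0$. When $\varepsilon=0$ it follows as in Corollary 1, with dominated convergence in (28).

2) Since $f_r(\infty)=v$, we have $J^*(0)=\tilde J$. The function
$$\Gamma(\lambda)=\tilde J-L(\lambda)=\sum_k\sigma_k^2\big(v-f_{k+1}(\lambda)\big)$$
is nonnegative. It is nonincreasing because $L$ is the minimum of $J+\lambda D$. Put $\beta=\min\{1,\ln\rho^2/\ln\theta\}$, with $\beta=1$ if $\rho=0$. Then $\alpha=\beta/(1+\beta)$. We claim that $\Gamma(\lambda)=\lambda^{-\beta+o(1)}$ as $\lambda\to\infty$.

Let $0<\beta_1<\beta$. From (27) and $1/(1+x)\le x^{-\beta_1}$,
$$\Gamma(\lambda)\le C_2\lambda^{-\beta_1}\sum_k\sigma_k^2\theta^{-\beta_1(k+1)} .$$
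The series converges because $\theta^{\beta_1}>\rho^2$.

Conversely, (27) gives $\Gamma(\lambda)\ge C_1T_0/(1+\lambda)$. It also gives $\Gamma(\lambda)\ge C_1T_k/2$ for $k=\lceil\ln\lambda/\ln(1/\theta)\rceil$. If $\rho>0$, this $T_k$ equals $\lambda^{-\ln\rho^2/\ln\theta+o(1)}$. The claim follows.

By part 1), $\tilde J-J^*(\varepsilon)=\inf_\lambda[\Gamma(\lambda)+\lambda\varepsilon]$. Take $\lambda_\varepsilon=\varepsilon^{-1/(1+\beta)}$. The monotonicity of $\Gamma$ gives
$$\min\{\Gamma(\lambda_\varepsilon),\lambda_\varepsilon\varepsilon\}\le\tilde J-J^*(\varepsilon)\le\Gamma(\lambda_\varepsilon)+\lambda_\varepsilon\varepsilon .$$
Both bounds are $\varepsilon^{\alpha+o(1)}$. ∎

**Remark 4.** The exponent (29) is unchanged if $D$ is replaced by the residual energy $W=\sum_kE|g_k|^2$, where $g_k=\bar u_k-\bar F\bar x_k$. Indeed, $\xi_k=\bar x_k-x_k^\circ$ starts from zero and satisfies
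$$\xi_{k+1}=\Phi\xi_k+Bg_k=(A+BK)\xi_k+B\Upsilon^{-1/2}(\bar e_k-\bar z_k),$$
with $\bar e_k-\bar z_k=\Upsilon^{1/2}(g_k+\bar K\xi_k)$. The map from $g$ to $\bar e-\bar z$ and its inverse are thus stable filters. Hence $D$ and $W$ are within constant factors of each other.

We finally let the number of subsystems grow, with $A,B,Q,R,\bar F,\Sigma$ fixed. Under our normalization $x_0^\circ$ has covariance $\Sigma$ for every $v$, so $\varepsilon$ is a relative tolerance.

**Theorem 3.** Let Assumptions 1–3 hold with $\mu_i=v^{-1/2}$. Fix $p\in(0,1)$ and put $q=1-p$. In parts 1) and 2), let every $p_i=p$, so that $\theta=p/(p+qv)$.

1) For every $v$, every $k$ and every admissible controller,
$$\sqrt{c_k/v}+\sqrt{d_k/\theta^{k+1}}\ \ge\ \sigma_k. \tag{30}$$

2) For every integer $\ell\ge0$ and every $\kappa>0$,
$$\lim_{v\to\infty}\frac{J^*(\kappa^2\theta^{\ell+1})}{v}=Tr(P\Sigma)+\sum_{k<\ell}\sigma_k^2+(\sigma_\ell-\kappa)_+^2 . \tag{31}$$
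For $\ell<\nu<\ell+1$,
$$\lim_{v\to\infty}\frac{J^*(v^{-\nu})}{v}=Tr(P\Sigma)+\sum_{k<\ell}\sigma_k^2 . \tag{32}$$

3) If instead a fixed number $s\ge1$ of links are reliable and the others have loss probability $p$, then
$$\lim_{v\to\infty}\frac{J^*(0)}{v}=Tr(P\Sigma)+\frac{\sigma_0^2}{s+1}. \tag{33}$$

*Proof.* 1) For $\eta>0$, take $\lambda=v/(\eta\theta^{k+1})$. By (15), $h_{k+1}\le\eta/v$, and so $f_{k+1}\ge v/(1+\eta)$. Lemma 3 gives
$$\sigma_k^2\le(1+\eta)\Big(\frac{c_k}{v}+\frac{d_k}{\eta\,\theta^{k+1}}\Big).$$
The infimum of the right side over $\eta$ is the square of the left side of (30).

2) Write $\lambda=v/(\eta\theta^{\ell+1})$ and $\psi_v(\eta)=\sum_k\sigma_k^2f_{k+1}(\lambda)/v$. By Theorem 2,
$$\frac{J^*(\kappa^2\theta^{\ell+1})}{v}=Tr(P\Sigma)+\sup_{\eta>0}\Big[\psi_v(\eta)-\frac{\kappa^2}{\eta}\Big]. \tag{34}$$
Fix $\eta$, and put $\hat h_r=vh_r$ and $\hat b_r=vb_r^i$. Then $f_r/v=1/(\hat h_r+\hat b_r)$ and
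$$\hat h_0=\eta\theta^{\ell+1},\qquad\hat b_r=1-\frac{\hat h_r-\hat h_0}{v},\qquad\hat h_{r+1}=\hat h_r\Big(1+\frac{qv\,\hat b_r}{\hat h_r+p\hat b_r}\Big).$$
By (15), $\hat h_r\le\eta\theta^{\ell+1-r}$. Hence, as $v\to\infty$, we have $\hat h_r\to0$ for $r\le\ell$ and $\hat b_r\to1$ for $r\le\ell+1$. Since $1/\theta=1+qv/p$, it follows that $\theta\hat h_{r+1}/\hat h_r\to1$ for $r\le\ell$. Therefore $\hat h_{\ell+1}\to\eta$, and one more step gives $\hat h_{\ell+2}\to\infty$. For all $r\ge\ell+2$ we have $f_r/v\le1/\hat h_{\ell+2}$. Consequently
$$\psi_v(\eta)\to\psi(\eta)=\sum_{k<\ell}\sigma_k^2+\frac{\sigma_\ell^2}{1+\eta}.$$

Each $\psi_v$ is nonincreasing and $\psi$ is continuous, so the convergence is uniform on compact subsets of $(0,\infty)$. The supremum in (34) is nonnegative and $\psi_v\le T_0$, so values of $\eta$ with $\kappa^2/\eta>T_0$ do not contribute. For $\eta\ge\eta_1$ the bracket is at most $\psi_v(\eta_1)$, and $\psi(\eta_1)\to\sum_{k<\ell}\sigma_k^2$ as $\eta_1\to\infty$. The supremum therefore converges to
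$$\sum_{k<\ell}\sigma_k^2+\sup_{\eta>0}\Big[\frac{\sigma_\ell^2}{1+\eta}-\frac{\kappa^2}{\eta}\Big].$$
If $\kappa<\sigma_\ell$, the last supremum is $(\sigma_\ell-\kappa)^2$, attained at $\eta=\kappa/(\sigma_\ell-\kappa)$. Otherwise it is $0$. This proves (31).

For (32), fix $\kappa>\sigma_\ell$. For large $v$ we have $v^{-\nu}\ge\kappa^2\theta^{\ell+1}$, so (31) gives the upper bound. For $k<\ell$ we have $v^{-\nu}/\theta^{k+1}\to0$, so (30) gives the lower bound.

3) From (25), $h_1=s/v$ and $f_1(\infty)=(v+1)/(s+1)$. Next,
$$h_2=\frac sv+\frac{(v-s)\,qs}{v(s+p)}\to\frac{qs}{s+p}>0,$$
and $f_r(\infty)\le1/h_2$ for $r\ge2$. Dividing $J^*(0)=v\,Tr(P\Sigma)+\sum_k\sigma_k^2f_{k+1}(\infty)$ by $v$ gives (33). ∎

**Remark 5.** Over lossless links, suppose the subsystems use the decentralized controller for $\ell$ steps and (5) afterwards. By Lemma 4, the cost is $v\,Tr(P\Sigma)+v\sum_{k<\ell}\sigma_k^2+T_\ell$. Per subsystem, this has the same limit as (32). Packet loss with tolerance $v^{-\nu}$ thus acts like a delay of $\lfloor\nu\rfloor$ steps, of the kind studied in [3], whatever the value of $p\in(0,1)$.

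## IV. Numerical Examples

Take the plant of [1], namely $A=2$, $B=Q=R=1$, $\bar F=-1.5$ and $v=5$, and let $\Sigma=1$. Then
$$P=4.2361,\qquad\sigma_k^2=0.07295\cdot4^{-k},\qquad T_0=0.0973,\qquad\rho=0.5 .$$
For any nonzero weights, the optimal cost under the exact constraint is $21.278$ with reliable links. It is $21.667$ as soon as all links are lossy. If $\bar F$ is moved toward $-1$, then $T_0\to\infty$ and the ratio of the two costs tends to $5$.

Now keep $\bar F=-1.5$, and take equal weights and $p=0.1$. The recursion (12) gives the following values.

| Case | $f_1$ | $f_2$ | $f_3$ | $\sum_k\sigma_k^2f_{k+1}$ |
|---|---|---|---|---|
| All links reliable, exact constraint | 1 | 1 | 1 | 0.0973 |
| One link reliable, exact constraint | 3 | 1.132 | 1.012 | 0.2456 |
| All links lossy, $\lambda=10^2$ | 2.222 | 1.073 | 0.998 | 0.1877 |
| All links lossy, $\lambda=10^4$ | 4.910 | 2.961 | 1.134 | 0.4189 |
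| All links lossy, exact constraint | 5 | 5 | 5 | 0.4863 |

Lossless coordination saves $0.389$ relative to the decentralized controller, and a single reliable link retains about 62% of this saving. With all links lossy, the fourth row gives $J^*(10^{-6})\ge5P+0.4088$. So no admissible controller with $D\le10^{-6}$ retains more than 20% of the saving. Here $\theta=1/46$ and $\alpha=\ln4/\ln184\approx0.266$. The exponent equals $1/2$ exactly when $p\ge5/8$.

## V. Conclusions

We have determined the optimal cost of the constrained problem of [1] for a fully informed coordinator and independent downlink losses. Under the exact constraint, no controller improves on the decentralized one unless some link is perfectly reliable. With a mean-square tolerance, one plant-independent recursion gives the whole trade-off. The lower bounds extend to peer-to-peer networks and to the bursty losses of Remark 3. Matching upper bounds in those settings, and the optimal cost with packets of bounded length, remain open.
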